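\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ti}{T_{1:n}}
\newcommand{\T}{\overline{T}}
\newcommand{\gsh}{\nabla_s^2 f(x^0;S,\Ti)}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{The structure and number of minimal poised sets for generalized simplex Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized simplex Hessian approximates the Hessian of a function on $\R^n$ from function values, using matrices of directions $S,T_1,\dots,T_n$. For square invertible matrices, we classify all choices that use the fewest sample points, both for this method and for its centered version.

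When the $T_i$ are equal, the $n+1$ choices found by Hare, Jarry-Bolduc and Planiden are the only ones up to column order, and the centered version has just one. When the $T_i$ may differ, each method has
\[
\Big((1+o(1))\frac{n}{2\eu\ln n}\Big)^{\binom n2}
\]
minimal sample sets for a fixed $S$. The same formula counts the maximum classes of VC dimension two, which sharpens a theorem of Balogh, M\'esz\'aros and Wagner in that dimension. The extra freedom does not improve the order of the error: for $S=h\Id_n$ and functions with a $1$-Lipschitz Hessian, the best worst-case error of the uncentered method on a minimal sample set has order $nh$.
\end{abstract}

\section{Introduction}

Model-based methods in derivative-free optimization (DFO) replace the derivatives of an objective function with approximations built from function values \cite{AH,CSV}. Each value may be expensive. It is therefore important to know how few points an approximation technique needs, and how much freedom remains in placing them. For quadratic interpolation in $\R^n$, which defines the simplex Hessian of \cite{CV}, the answer is classical: $(n+1)(n+2)/2$ points are needed, and almost every set of that size will do.

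Hare, Jarry-Bolduc and Planiden \cite{HJP} introduced an explicit alternative, the \emph{generalized simplex Hessian (GSH)}, together with the \emph{generalized centered simplex Hessian (GCSH)}. The GSH takes a difference of two simplex gradients along each column $s^i$ of a matrix $S$, and each such pair of gradients has its own matrix of directions $T_i$. Later work has applied these techniques to selected entries of the Hessian \cite{JP}, to subspace models \cite{Chen} and to quadratic models \cite{CHR}.

The sample points can be made to overlap. In \cite[Proposition 5.3]{HJP}, $n+1$ matrices $U_0,\dots,U_n$ are constructed for which the GSH with $T_1=\dots=T_n=U_\ell$ uses only $(n+1)(n+2)/2$ points. The conclusion of \cite{HJP} asks whether there are other such matrices, which directions minimize the size of the sample set of the GCSH, and whether the GCSH provides the diagonal third derivatives at no cost. Minimal sample sets with distinct $T_i$ are not examined there.

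In this work, we determine how far that construction can be extended. Throughout, $n\geq2$ and the matrices $S,T_1,\dots,T_n$ are square and invertible. The main results are the following.
\begin{itemize}
\item The minimal sample sets of the GSH are exactly the sets generated by two elementary moves on a lattice (Theorem \ref{thm:gsh}). Those of the GCSH are signed versions of \emph{maximum classes} of VC dimension two, the extremal sets in the Sauer--Shelah lemma (Theorem \ref{thm:gcsh}).
\item For a fixed $S$, each method has $\big((1+o(1))\,n/(2\eu\ln n)\big)^{\binom n2}$ minimal sample sets (Theorem \ref{thm:count}).
\item On a minimal sample set, the GSH has an error bound that does not involve the conditioning of the $T_i$. For $S=h\Id_n$, no minimal sample set has a worst-case error of smaller order than $nh$ (Theorem \ref{thm:error}).
\end{itemize}
As consequences, when the $T_i$ are equal the only minimal choices are $U_0,\dots,U_n$ for the GSH and $-S$ for the GCSH, up to column order. We also show that a minimal sample set of the GCSH never determines a pure third derivative.

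Several parts of this work have precedents in combinatorics. With equal $T_i$, the sample set of the GSH is the sum of the vertex sets of two simplices. Its least size is then a case of an inequality of Ruzsa \cite{Ruzsa}, and equality in such inequalities is studied in \cite{BSS}. With distinct $T_i$, the sample set need not be a sumset. For subsets of $\{0,1\}^n$, generation by two moves is due to M\'esz\'aros and R\'onyai \cite{MR} (see also \cite{CCMW}). We give a short direct proof that also covers the sets needed here.

The problem of counting maximum classes was raised by Frankl \cite{Frankl}. After work of Alon, Moran and Yehudayoff \cite{AMY}, Balogh, M\'esz\'aros and Wagner \cite{BMW} proved that the number in VC dimension $d$ is $n^{(1+o(1))\binom nd}$. To our knowledge, this is the best previous estimate. For $d=2$, Theorem \ref{thm:count} replaces the base $n^{1+o(1)}$ by $(1+o(1))\,n/(2\eu\ln n)$. Our lower bound uses the construction of \cite{AMY,BMW} with an optimized parameter. The matching upper bound is the new part of that theorem.

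The paper proceeds as follows. Section \ref{sec:prelim} gives the notation and the least sizes of the sample sets. Sections \ref{sec:gsh} and \ref{sec:gcsh} classify the minimal sample sets of the GSH and the GCSH. Section \ref{sec:count} counts them, and Section \ref{sec:error} presents error bounds. Section \ref{sec:conc} summarizes the results and lists some open questions.

\section{Preliminaries}\label{sec:prelim}

The standard basis vectors are denoted by $e^1,\dots,e^n$, the zero vector by $\zero$, and the base of the natural logarithm by $\eu$. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm that it induces, and $\|\cdot\|_1$ for the $\ell_1$ norm. The map $\pi_i$ deletes the $i$th coordinate. A \emph{quadratic} is a polynomial of degree at most two. A finite set is \emph{poised for quadratic interpolation} if every function on it is the restriction of exactly one quadratic.

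\begin{df}[GSH and GCSH]\emph{\cite[Definitions 2.5--2.7]{HJP}}
Let $x^0\in\R^n$, and let $S=[s^1\ \cdots\ s^n]$ and $T_1,\dots,T_n$ be invertible matrices in $\R^{n\times n}$. For an invertible $T=[t^1\ \cdots\ t^n]$, the simplex gradient is $\nabla_sf(x;T)=T^{-\top}\big(f(x+t^j)-f(x)\big)_{j=1}^n$. The GSH is
\[
\gsh=S^{-\top}\begin{bmatrix}(\nabla_sf(x^0+s^1;T_1)-\nabla_sf(x^0;T_1))^\top\\ \vdots\\ (\nabla_sf(x^0+s^n;T_n)-\nabla_sf(x^0;T_n))^\top\end{bmatrix}.
\]
The GCSH is the average of $\gsh$ and $\nabla_s^2f(x^0;-S,-\Ti)$.
\end{df}

Both methods are exact on quadratics. We fix $x^0$ and $S$, and represent the sample point $x^0+Sx$ by its coordinate vector $x$. Let $B_i$ consist of $\zero$ and the columns of $S^{-1}T_i$. The \emph{sample set} of the GSH is then
\begin{equation}\label{eq:sample}
X=\bigcup_{i=1}^n\big(B_i\cup(B_i+e^i)\big),
\end{equation}
and that of the GCSH is $X\cup(-X)$.

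We regard a finite set of points as a graph. An \emph{$i$-edge} is a pair $\{x,x+e^i\}$, and its two points are \emph{neighbors}. For $i\neq j$, an \emph{$ij$-square} is a set $\{x,x+e^i,x+e^j,x+e^i+e^j\}$. The \emph{mixed difference} of a function $g$ on this square is $g(x+e^i+e^j)-g(x+e^i)-g(x+e^j)+g(x)$. A path from $x$ to $y$ is a \emph{geodesic} if it has $\|x-y\|_1$ edges.

\begin{df}[Spanning set]
For a nonempty finite set $X\subset\R^k$, define
\[
D_iX=\{x\in X:x+e^i\in X\}.
\]
The set $X$ is \emph{spanning} if the affine hull of $D_iX$ is $\R^k$ for every $i$. It is \emph{anchored} if it contains $\zero,e^1,\dots,e^k$.
\end{df}

The sample sets of both methods are anchored and spanning, since $B_i$ is an affine basis contained in $D_iX$.

\begin{lem}\label{lem:span}
Let $X\subset\R^k$ be spanning, where $k\geq1$.
\begin{enumerate}[(i)]
\item A quadratic that takes equal values at the two ends of every edge of $X$ is constant.
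\item Each $\pi_iX$ is spanning, and $|\pi_iX|+|D_iX|\leq|X|$. If equality holds, then successive points of $X$ on any line parallel to $e^i$ are at distance one.
\item We have $|X|\geq\binom{k+2}2$. If equality holds, then $|\pi_iX|=\binom{k+1}2$ and $|D_iX|=k+1$ for all $i$.
\item If $X=-X$, then $|X|\geq k^2+k+1$. If equality holds, then $|\pi_iX|=k^2-k+1$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
For such a quadratic $q$, the function $q(\cdot+e^i)-q$ is affine and vanishes on $D_iX$, so it is zero. A polynomial that is periodic in every variable is constant. This proves (i).

For $j\neq i$, the map $\pi_i$ sends $j$-edges to $j$-edges, so $\pi_iX$ is spanning. If a line parallel to $e^i$ contains $r\geq1$ points of $X$, then at most $r-1$ of them lie in $D_iX$, with equality only when they are spaced at distance one. Summing over these lines proves (ii).

Item (iii) follows from (ii) by induction, since $|D_iX|\geq k+1$ and $\R^0$ has one point. If $X=-X$, then $D_iX$ is invariant under $x\mapsto-x-e^i$. A centrally symmetric set with affine hull $\R^k$ has at least $2k$ points, so (iv) follows in the same way.
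\end{proof}

The next definition extends \cite[Definition 5.2]{HJP} to distinct $T_i$ and to the GCSH.

\begin{df}[Minimal poised set]
A \emph{minimal poised set for the GSH} is a sample set of the GSH with $\binom{n+2}2$ points. A \emph{minimal poised set for the GCSH} is a sample set of the GCSH with $n^2+n+1$ points.
\end{df}

\begin{prop}\label{prop:sets}
The minimal poised sets for the GSH are the anchored spanning sets $X\subset\R^n$ with $\binom{n+2}2$ points. Each of them is poised for quadratic interpolation and satisfies $B_i=D_iX$ for all $i$. The minimal poised sets for the GCSH are the anchored spanning sets $X=-X$ with $n^2+n+1$ points.
\end{prop}
\begin{proof}
Given such a set $X$, extend $\zero\in D_iX$ to an affine basis $B_i\subseteq D_iX$. This defines $T_i$. The resulting sample set is contained in $X$, and it equals $X$ by Lemma \ref{lem:span}(iii) or (iv). In the case of the GSH, $|D_iX|=n+1$ forces $B_i=D_iX$. Poisedness follows from Lemma \ref{lem:span}(i), because the space of quadratics has dimension $\binom{n+2}2$.
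\end{proof}

In particular, a minimal poised set for the GSH determines every $T_i$ up to column order.

We end this section with the combinatorial notion that will describe the centered case. A set $\C\subseteq\{0,1\}^n$ has \emph{VC dimension at most $d$} if none of its projections onto $d+1$ coordinates is all of $\{0,1\}^{d+1}$. The Sauer--Shelah lemma \cite{Sauer,Shelah} states that such a set has at most $\sum_{r=0}^d\binom nr$ elements.

\begin{df}[Maximum class]
In this paper, a \emph{maximum class} is a set $\C\subseteq\{0,1\}^n$ of VC dimension at most two with exactly $1+n+\binom n2$ elements.
\end{df}

\section{Minimal poised sets for the GSH}\label{sec:gsh}

The entries of the $T_i$ are arbitrary real numbers. We first show that minimality confines the sample set to a lattice and gives it a rigid local structure. A \emph{level} of $D_iX$ is a nonempty set of the form $\{x\in D_iX:x_i=c\}$.

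\begin{df}[Admissible set]
A finite set $X\subset\Z^n$ is \emph{admissible} if it is connected, it contains $\zero$, every $D_iX$ is affinely independent, and every level of every $D_iX$ is connected.
\end{df}

An affinely independent set contains at most one edge in each direction. Hence an admissible set contains at most one $ij$-square for each pair $\{i,j\}$, and every simple path within a level of $D_iX$ is a geodesic.

\begin{prop}\label{prop:local}
A minimal poised set $X$ for the GSH is admissible and contains an $ij$-square for every pair $\{i,j\}$. Each coordinate takes three consecutive integer values on $X$, and each $D_iX$ has two levels.
\end{prop}
\begin{proof}
By Lemma \ref{lem:span}(iii), the projection of $X$ onto any $k$ coordinates has $\binom{k+2}2$ points, and equality holds for it in Lemma \ref{lem:span}(ii). Taking $k=1$ shows that each coordinate takes three values spaced at distance one. One of them is $0$, so $X\subset\Z^n$. Each $D_iX$ is an affine basis by Proposition \ref{prop:sets}.

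Let $i\neq j$. The set $X$ has $n+1$ edges in direction $j$, while $\pi_iX$ has only $n$. Hence $D_jX$ contains two points $a$ and $a+te^i$ with $t>0$. Apply Lemma \ref{lem:span}(ii) to the lines through $a$ and $a+e^j$ parallel to $e^i$. We obtain $a+e^i\in X$ and $a+e^j+e^i\in X$, which gives an $ij$-square.

It follows that $D_iX$ contains a $j$-edge for every $j\neq i$. These $n-1$ edges have distinct directions, so they form a forest on the $n+1$ points of $D_iX$. The forest has two components, and $x_i$ is constant on each. The two constants differ because $D_iX$ is an affine basis. Thus the components are the levels.

Finally, $X$ is poised, so the indicator function of a connected component of $X$ is the restriction of a quadratic. That quadratic is constant by Lemma \ref{lem:span}(i). Hence $X$ is connected.
\end{proof}

The corresponding facts for maximum classes are standard (see \cite{GW}). We include a proof for completeness.

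\begin{lem}\label{lem:max}
A maximum class $\C$ that contains $\zero$ is admissible and contains an $ij$-square for every pair $\{i,j\}$.
\end{lem}
\begin{proof}
We have $|\C|=|\pi_i\C|+|D_i\C|$. The sets $\pi_i\C$ and $\pi_iD_i\C$ have VC dimension at most two and one, respectively. The Sauer--Shelah lemma therefore forces $\pi_i\C$ to be a maximum class and $|D_i\C|=n$. In the same way, $\pi_i\C$ has $n-1$ edges in each direction $j\neq i$. So two $j$-edges of $\C$ have the same image under $\pi_i$, and they form an $ij$-square. The $n$ points of $D_i\C$ thus carry $n-1$ edges with distinct directions, which makes $D_i\C$ connected and affinely independent.

Consider a quadratic in the span of $1$, the $x_i$, and the $x_ix_j$ with $i<j$. Suppose that it takes equal values at the ends of every edge of $\C$. The squares show that it is affine, and then the edges show that it is constant. This span has dimension $|\C|$, so its elements represent every function on $\C$. Applying this to the indicator function of a component shows that $\C$ is connected.
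\end{proof}

\begin{df}[Moves]
Let $K\subset\Z^n$. Each of the following moves adds one point to $K$.
\begin{itemize}
\item An \emph{extension} $E_i$ starts from some $x\in K$ and adds $x+e^i$ or $x-e^i$, provided that the $i$th coordinate of the new point is not taken by any point of $K$.
\item A \emph{completion} $C_{ij}$ adds the fourth point of an $ij$-square that has exactly three points in $K$.
\end{itemize}
\end{df}

\begin{lem}[Building lemma]\label{lem:build}
Let $X$ be admissible, and let $K\subseteq X$ be obtained from $\{\zero\}$ by a sequence of moves. Then the sequence can be continued until it produces $X$. In any such sequence, each point has at most two earlier neighbors.
\end{lem}
\begin{proof}
A \emph{wall} is a hyperplane $\{x:x_i=c+\frac12\}$ with $c\in\Z$. Every edge crosses exactly one wall. Every set obtained by moves is connected.

\smallskip\noindent{\bf Step 1.} \emph{If $g:K\to\R$ has zero mixed difference on every square in $K$, then $g(x)=\sum_kg_k(x_k)$ for some functions $g_k$.}

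We use induction on the number of moves. After an extension $E_i$, define $g_i$ at the new value so that the formula holds at the new point. A completion creates no new coordinate value. Both sides of the formula have zero mixed difference on the completed square and agree at three of its points, so they agree at the fourth.

\smallskip\noindent{\bf Step 2.} \emph{Any two points of $K$ are joined by a geodesic in $K$, and each point has at most two earlier neighbors.}

Suppose that this holds for $K$, and that a move adds $v\in X$. If the move is an extension from $x$, then a wall separates $v$ from all of $K$. So $x$ is the only neighbor of $v$ in $K$, and $\|v-w\|_1=1+\|x-w\|_1$ for all $w\in K$.

Now suppose that the move is a completion. Write $v=o+\alpha e^i+\beta e^j$, where $\alpha,\beta\in\{\pm1\}$ and $o,\,o+\alpha e^i,\,o+\beta e^j\in K$. Let $g$ be the indicator function of
\[
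Q=\{x:\alpha(x_i-v_i)\geq0,\ \beta(x_j-v_j)\geq0\}.
\]
The only $ij$-square of $X$ contains $v$, so $K$ has none. As $g$ depends only on $x_i$ and $x_j$, Step 1 applies to it. Hence the change of $g$ along an edge of $K$ depends only on the wall crossed and the direction of crossing. It can be nonzero only for the two walls that separate $o$ from $v$. These walls are crossed by the edges from $o$ to $o+\alpha e^i$ and to $o+\beta e^j$, on which $g=0$. Therefore $g=0$ on $K$, that is, $K\cap Q=\emptyset$.

It follows that $v-\alpha e^i$ and $v-\beta e^j$ are the only neighbors of $v$ in $K$. Moreover, for every $w\in K$, one of these two points is closer to $w$ than $v$ is, in the $\ell_1$ norm. This completes the induction.

\smallskip\noindent{\bf Step 3.} \emph{If $K\neq X$, then some move adds a point of $X$.}

Call an edge $\{u,u+d\}$ of $X$ \emph{open} if $u\in K$ and $u+d\notin K$. There is an open edge because $X$ is connected. If its wall is not crossed by any edge of $K$, then $u+d$ can be added by an extension.

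Otherwise, consider all pairs formed by an open edge $\{u,u+d\}$ and an edge $\{u',u'+d\}$ of $K$ that crosses the same wall. Choose a pair that minimizes $r=\|u-u'\|_1\geq1$. By admissibility, $X$ contains a geodesic from $u'$ to $u$ whose translate by $d$ also lies in $X$. Let $w$ be the point after $u'$ on this geodesic.

Suppose that $w\notin K$. Then $\{u',w\}$ is open, and its wall separates $u'$ from $u$. By Step 2, $K$ contains a geodesic from $u'$ to $u$. That geodesic crosses the same wall in the same direction, starting from a point at distance at most $r-1$ from $u'$. This contradicts the choice of $r$, so $w\in K$.

If also $w+d\in K$, then $\{w,w+d\}$ could replace $\{u',u'+d\}$ and decrease $r$. Hence $w+d\notin K$, and it completes a square with $u'$, $u'+d$ and $w$.
\end{proof}

\begin{thm}[Classification for the GSH]\label{thm:gsh}
A set $X\subset\R^n$ is a minimal poised set for the GSH if and only if it can be obtained from $\{\zero,e^1,\dots,e^n\}$ by performing, in some order, one extension $E_i$ for each $i$ and one completion $C_{ij}$ for each pair $\{i,j\}$.
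\end{thm}
\begin{proof}
Let $X$ be minimal poised. The initial set is obtained from $\{\zero\}$ by extensions, so Proposition \ref{prop:local} and Lemma \ref{lem:build} give a sequence of moves from it to $X$. Each coordinate gains one value, so each $E_i$ occurs once. The other $\binom{n+2}2-(2n+1)=\binom n2$ moves are completions. No pair occurs twice, because $X$ has only one $ij$-square.

Conversely, such a sequence produces an anchored set $X$ with $\binom{n+2}2$ points. The completions put a $j$-edge in $D_iX$ for every $j\neq i$. The extension $E_i$ puts a point with $x_i\neq0$ in $D_iX$, which also contains $\zero$. Thus $X$ is spanning, and Proposition \ref{prop:sets} applies.
\end{proof}

Recall from \cite[Proposition 5.3]{HJP} that $U_0=S$ and that, for $\ell\geq1$, the columns of $U_\ell$ are $-s^\ell$ and the vectors $s^j-s^\ell$ with $j\neq\ell$.

\begin{cor}\label{cor:common}
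If $T_1=\dots=T_n=\T$ gives a minimal poised set for the GSH, then $\T$ is one of $U_0,\dots,U_n$, up to column order.
\end{cor}
\begin{proof}
All the sets $D_iX$ equal one set $B$. By Proposition \ref{prop:local}, $B$ contains an edge $\{b^j,b^j+e^j\}$ for every $j$. For $i\neq j$, both $b^i$ and $b^j$ are the lowest point of an $ij$-square of $X$. That square is unique, so all the $b^j$ equal one point $b$. Hence $B=\{b,b+e^1,\dots,b+e^n\}$. Since $\zero\in B$, either $b=\zero$ or $b=-e^\ell$ for some $\ell$. These cases give $U_0$ and $U_\ell$.
\end{proof}

\begin{ex}
In \cite[Example 5.8]{HJP}, the set $\{\zero,\pm e^1,\pm e^2,-e^1-e^2\}\subset\R^2$ is shown not to be minimal poised for any common matrix $\T$. It is obtained from $\{\zero,e^1,e^2\}$ by the moves $E_1,E_2,C_{12}$, so it is minimal poised when the $T_i$ may differ. Indeed, one can take $S=\Id_2$, let $T_1$ have columns $-e^1$ and $-e^1-e^2$, and let $T_2$ have columns $-e^2$ and $-e^1-e^2$.
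\end{ex}

\section{Minimal poised sets for the GCSH}\label{sec:gcsh}

A \emph{sign pattern} $\sigma$ assigns a number $\sigma_{ij}\in\{\pm1\}$ to each pair $\{i,j\}$. A \emph{lift} of $c\in\{0,1\}^n$ is a vector $x$ such that $|x_i|=c_i$ for all $i$ and $x_ix_j\in\{0,\sigma_{ij}\}$ for all $i\neq j$. A nonzero $c$ has either no lift or exactly two, which are opposite. Setting some coordinates of a lift to zero produces another lift. We call $\sigma$ \emph{compatible} with $\C$ if every element of $\C$ has a lift. In that case, $X(\C,\sigma)$ denotes the set of all lifts of elements of $\C$.

\begin{thm}[Classification for the GCSH]\label{thm:gcsh}
The minimal poised sets for the GCSH are exactly the sets $X(\C,\sigma)$, where $\C$ is an anchored maximum class and $\sigma$ is compatible with $\C$. Different pairs $(\C,\sigma)$ give different sets.
\end{thm}
\begin{proof}
Let $X$ be minimal poised. By Lemma \ref{lem:span}(iv), its projection onto any $k$ coordinates has $k^2+k+1$ points. These projections are anchored and symmetric. For $k=1$, this gives $X\subseteq\{-1,0,1\}^n$. The projection onto coordinates $i$ and $j$ has seven points, so it consists of $(0,0)$, $\pm(1,0)$, $\pm(0,1)$ and one pair $\pm(1,\sigma_{ij})$. This defines $\sigma$.

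Let $\C=\{(|x_1|,\dots,|x_n|):x\in X\}$. Then $X=X(\C,\sigma)$ and $|\C|=(|X|+1)/2=1+n+\binom n2$. A projection of $X$ onto three coordinates has $13$ points, so the corresponding projection of $\C$ has at most $7$. Hence $\C$ is an anchored maximum class.

Conversely, $X=X(\C,\sigma)$ is anchored and symmetric, and it has $n^2+n+1$ points. By Lemma \ref{lem:max}, $\C$ contains an $ij$-square. Take a lift of its highest point, and set its $i$th coordinate, its $j$th coordinate, or both, to zero. This produces an $ij$-square in $X$. As $D_iX$ also contains $\zero$ and $-e^i$, the set $X$ is spanning, and Proposition \ref{prop:sets} applies. The same lift shows that $X$ determines $\sigma_{ij}$, and $X$ clearly determines $\C$.
\end{proof}

\begin{cor}
The choice $T_1=\dots=T_n=\T$ gives a minimal poised set for the GCSH if and only if $\T=-S$, up to column order.
\end{cor}
\begin{proof}
For $\T=-S$, the sample set consists of $\zero$, the $\pm e^i$, and the $e^i-e^j$ with $i\neq j$. This is the stencil of the classical seven-point formula for mixed derivatives, and it has $n^2+n+1$ points.

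Conversely, suppose that the sample set is $X(\C,\sigma)$, and let $t$ be a column of $S^{-1}\T$. The set contains $t$ and every $t+e^j$, so $t\in\{-1,0\}^n$. Choose $i$ with $t_i=-1$, and let $j\neq i$. If $t_j=-1$, then $\sigma_{ij}=1$. If $t_j=0$, then the point $t+e^j$ gives $\sigma_{ij}=-1$. Thus $t$ is determined by any index in its support. The $n$ columns therefore have disjoint nonempty supports, so they are $-e^1,\dots,-e^n$.
\end{proof}

We next answer the question in \cite{HJP} about third derivatives, in the case of minimal poised sets.

\begin{prop}
Let $X$ be a minimal poised set for the GCSH, and let $u\neq\zero$. Then some cubic polynomial vanishes on $X$ and has a nonzero third derivative in the direction $u$.
\end{prop}
\begin{proof}
Write $X=\{\zero\}\cup P\cup(-P)$ with $|P|=\binom{n+1}2$. By Lemma \ref{lem:span}(i) and a count of dimensions, quadratic forms take arbitrary values on $P$. In particular, no two points of $P$ are parallel.

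If the claim fails, then on cubics the functional $\partial_u^3$ is a linear combination of evaluations on $X$. So there are numbers $c_p$ with $\partial_u^3f=\sum_{p\in P}c_pf(p)$ for every odd polynomial $f$ of degree at most three. If $p$ is not parallel to $u$, choose a linear form $\ell$ with $\ell(u)=0$ and $\ell(p)=1$. Choose also a quadratic form $q$ that equals $1$ at $p$ and $0$ on the rest of $P$. Then $f=\ell q$ has $\partial_u^3f=6f(u)=0$, so $c_p=0$. At most one coefficient remains, and a linear $f$ shows that it is zero too. This is impossible, since $\partial_u^3$ does not vanish on all cubic forms.
\end{proof}

\section{The number of minimal poised sets}\label{sec:count}

With a common matrix $\T$, the GSH has at most $n+1$ minimal poised sets and the GCSH has one. We now count these sets when the $T_i$ may differ. In this section, $N=\binom n2$ and $\lambda=\ln n$.

\begin{thm}[Number of minimal poised sets]\label{thm:count}
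As $n\to\infty$, each of the following numbers equals
\[
\Big((1+o(1))\frac{n}{2\eu\ln n}\Big)^{\binom n2}.
\]
\begin{enumerate}[(i)]
\item The number of minimal poised sets for the GSH, for fixed $x^0$ and $S$.
\item The number of minimal poised sets for the GCSH, for fixed $x^0$ and $S$.
\item The number of maximum classes of VC dimension two in $\{0,1\}^n$.
\end{enumerate}
\end{thm}

The lower bound comes from the following example, which follows \cite{AMY,BMW}.

\begin{ex}\label{ex:many}
Let $m=\lfloor n/(2\lambda)\rfloor$. For each pair $m<i<j\leq n$, choose an index $\varphi(i,j)\in\{1,\dots,m\}$. Let $\C_\varphi$ consist of $\zero,e^1,\dots,e^n$ and the points
\[
e^i+e^j\quad(i<j,\ i\leq m),\qquad\qquad e^i+e^j+e^{\varphi(i,j)}\quad(m<i<j).
\]
This set has $1+n+N$ points. It contains an $ij$-square for every pair, with lowest point $\zero$ or $e^{\varphi(i,j)}$. Hence $\C_\varphi\cup\{-e^1,\dots,-e^n\}$ and $\C_\varphi\cup(-\C_\varphi)$ are spanning. By Proposition \ref{prop:sets}, they are minimal poised for the GSH and the GCSH, respectively. By Theorem \ref{thm:gcsh}, $\C_\varphi$ is a maximum class.
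\end{ex}

The upper bound rests on a trade-off. A completion has many possible locations only if there are many edges at points of large degree. However, the other ends of those edges are cheap to describe, and they use up completions that could otherwise be placed freely.

An \emph{angle of type $\{i,j\}$ at $o$} is a triple of points $o,\,o+\alpha e^i,\,o+\beta e^j$ with $\alpha,\beta\in\{\pm1\}$. A completion $C_{ij}$ adds the point $o+\alpha e^i+\beta e^j$ for one such angle, which we call \emph{marked}.

\begin{lem}\label{lem:signs}
Suppose that a maximum class $\C$ is obtained from $\{\zero\}$ by a sequence of moves with exactly $q$ marked angles at $\zero$. Then at most $2^{n+q}$ sign patterns are compatible with $\C$.
\end{lem}
\begin{proof}
Since $\C$ contains every type of square, a compatible pattern is determined by the lifts of the elements of $\C$. We choose these lifts, up to sign, in the order of the moves. There are at most two choices at each of the $n$ extensions, and at each of the $q$ completions whose marked angle is at $\zero$.

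At any other completion, there is at most one choice. If the new point is not the highest point of its square, then its lift is obtained from the lift of the highest point. If it is the highest point, then the supports of its two earlier neighbors cover its support. They overlap in the support of $o\neq\zero$, so their lifts determine its lift.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Different functions $\varphi$ in Example \ref{ex:many} give different sets. So all three numbers are at least $m^{\binom{n-m}2}$, and
\[
\frac1N\binom{n-m}2\ln m=\Big(1-\frac1\lambda+O(\lambda^{-2})\Big)\ln m=\ln\frac n{2\eu\lambda}+o(1).
\]

We turn to the upper bound, and assume throughout that $n$ is large. Let $X$ be either a minimal poised set for the GSH or a maximum class that contains $\zero$. Any maximum class can be brought to this form by flipping coordinates, which costs only a factor $2^n=\exp(o(N))$.

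By Lemma \ref{lem:build}, we may fix a sequence of moves from $\{\zero\}$ to $X$. It has $2n$ or $n$ extensions, and exactly one completion for each pair. Let $v_{ij}$ be the point added by $C_{ij}$. Each point has at most two earlier neighbors, so the degrees in $X$ sum to at most $4|X|\leq5N$.

Call a point a \emph{hub} if it is $\zero$, if an extension starts from it, or if its degree is at least $n/\lambda^4$. There are at most $3n\lambda^4$ hubs. The number of angles at the other points is at most
\begin{equation}\label{eq:ordinary}
\frac12\cdot\frac n{\lambda^4}\cdot5N\leq\frac{3nN}{\lambda^4}.
\end{equation}
Let $h_{ij}$ be the number of angles of type $\{i,j\}$ at hubs. Let $Y$ be the set of pairs $\{i,j\}$ for which $v_{ij}$ has an earlier neighbor that is a hub. Define
\[
\delta=\max\{|Y|/N,\ \lambda^{-2}\},\qquad \eta=\delta^{1/3}.
\]
There are only $N+1$ possible values of $|Y|$, so it suffices to bound the count for each value. All estimates below are uniform in $|Y|$.

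\smallskip\noindent{\bf Step 1: Angles at hubs.}
Consider the pairs formed by a hub and one of its neighbors. In $O(n\lambda^4)$ of them, the neighbor is earlier than the hub or is added by an extension. In every other pair, the neighbor is a later point $v_{ij}$ with $\{i,j\}\in Y$, and each $v_{ij}$ occurs at most twice. Hence
\begin{equation}\label{eq:hubdeg}
\sum_{x\text{ hub}}\deg x\leq2|Y|+O(n\lambda^4)\leq3\delta N.
\end{equation}

Call a hub \emph{large} if its degree is at least $\eta n$. By \eqref{eq:hubdeg}, there are at most $\frac32\eta^2n$ large hubs. Two points of $\Z^n$ have at most two common neighbors. So at most $\frac94\eta^4n^2\leq5\eta\delta N$ points are adjacent to two large hubs. Repeating the previous count for large hubs gives
\[
\sum_{x\text{ large}}\deg x\leq(1+5\eta)\delta N+O(n\lambda^4).
\]
For each $i$, at most one point $x$ has both neighbors $x\pm e^i$, because $D_iX$ contains at most one $i$-edge. Hence $\deg x\leq n+b(x)$ for numbers $b(x)\geq0$ with $\sum_xb(x)\leq n$. Since also $\deg x\leq2n$, we obtain
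\[
\sum_{x\text{ hub}}(\deg x)^2\leq n\sum_{x\text{ large}}\deg x+2n^2+\eta n\cdot3\delta N\leq(1+9\eta)\,n\delta N.
\]
The last step uses $\eta\delta N\geq\lambda^{-8/3}N$, which dominates $n\lambda^4$. Therefore
\begin{equation}\label{eq:hubangles}
\sum_{i<j}h_{ij}\leq\tfrac12(1+9\eta)\,n\delta N.
\end{equation}

\smallskip\noindent{\bf Step 2: An encoding.}
We list the points of $X$, starting from $\zero$, by repeating the following rule.
\begin{quote}
If a listed hub has an unlisted neighbor, append that neighbor. Otherwise, examine an angle whose three points are listed and that has not been examined before. If it is marked and its type $\{i,j\}$ is not in $Y$, append $v_{ij}$, unless it is already listed.
\end{quote}
All choices are made lexicographically, by position in the list and then by signed direction. The process stops when the rule cannot be applied.

Every point of $X$ is eventually listed, by induction along the sequence of moves. Indeed, a point added by an extension has an earlier hub as a neighbor, and so does $v_{ij}$ for $\{i,j\}\in Y$. For any other $v_{ij}$, the marked angle consists of earlier points, so it is eventually examined.

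The process can be reproduced, and $X$ recovered, from the following data.
\begin{enumerate}[(a)]
\item The positions of the hubs in the list and, for each hub, the set of signed directions that lead to its neighbors.
\item The set $Y$.
\item One symbol for each pair $\{i,j\}\notin Y$. If its marked angle is at a hub, the symbol identifies it among the $h_{ij}$ angles described by (a). Otherwise, the symbol is its rank $r_{ij}\geq1$, in order of examination, among the angles of type $\{i,j\}$ that are not at hubs.
\end{enumerate}

\smallskip\noindent{\bf Step 3: Counting the codes.}
We use the fact that a set of size $M$ has at most $(\eu M/k)^k$ subsets of size at most $k$, for $1\leq k\leq M$. The positions in (a) can be chosen in $\exp(O(n\lambda^5))$ ways. By \eqref{eq:hubdeg}, the signed directions form a subset of size at most $3\delta N$ in a set of size at most $6n^2\lambda^4$. Since $\delta\geq\lambda^{-2}$, the number of choices for (a) and (b) together is at most
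\begin{equation}\label{eq:ab}
\exp\big(O(\delta N\ln\lambda)+o(N)\big).
\end{equation}

Fix (a) and (b). This fixes the $h_{ij}$, and we may assume \eqref{eq:hubangles}. By Theorem \ref{thm:gcsh} and Lemma \ref{lem:signs}, we also cover item (ii) if each maximum class is counted with weight $2^{n+q}$. A maximum class has at most one angle of each type at $\zero$. It therefore suffices to give weight two to at most one symbol for each pair outside $Y$, and to multiply by $2^{n+|Y|}$. The latter factor is absorbed in \eqref{eq:ab}.

Let $\theta=\lambda^3/n$. By \eqref{eq:ordinary}, every code satisfies $\theta\sum r_{ij}\leq3N/\lambda$. So the weighted number of choices for (c) is at most
\[
\exp\Big(\frac{3N}\lambda\Big)\prod_{\{i,j\}\notin Y}\Big(h_{ij}+1+\sum_{r\geq1}\exp(-\theta r)\Big)
\leq\exp\Big(\frac{3N}\lambda\Big)\prod_{\{i,j\}\notin Y}\Big(h_{ij}+1+\frac n{\lambda^3}\Big).
\]
By \eqref{eq:hubangles} and $\eta\delta\geq\lambda^{-8/3}$, the factors in the last product sum to at most $NA$, where
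\[
A=\tfrac12(1+10\eta)\,n\delta.
\]
Let $N'=N-|Y|$. If $N'>0$, the inequality of arithmetic and geometric means bounds the product by $(NA/N')^{N'}\leq A^{N'}\exp(|Y|)$. The last bound also holds if $N'=0$. Note that $N'\leq(1-\delta+\lambda^{-2})N$ and $1\leq A\leq6n$. Together with \eqref{eq:ab}, this shows that the weighted number $Z$ of codes satisfies
\begin{equation}\label{eq:Z}
\frac{\ln Z}N\leq(1-\delta)\ln A+O(\delta\ln\lambda)+o(1).
\end{equation}

\smallskip\noindent{\bf Step 4: Optimization.}
We have $\lambda-3\ln\lambda\leq\ln A\leq\ln(n\delta/2)+10\eta$. Also $\eta\leq(\ln\lambda)^{-1/2}+\delta\ln\lambda$, because $\eta>(\ln\lambda)^{-1/2}$ implies $\eta=\delta/\eta^2<\delta\ln\lambda$. Thus \eqref{eq:Z} gives, for an absolute constant $C$,
\[
\frac{\ln Z}N\leq\ln\frac n2+\ln\delta-\delta(\lambda-C\ln\lambda)+o(1).
\]
For all $\delta,t>0$ we have $\ln\delta-\delta t\leq-\ln t-1$. Taking $t=\lambda-C\ln\lambda$, we conclude that
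\[
\frac{\ln Z}N\leq\ln\frac n{2\eu\lambda}+o(1).\qedhere
\]
\end{proof}

\section{Error bounds}\label{sec:error}

We now ask whether any of these sets gives a substantially more accurate GSH than the sets in \cite{HJP}. Let $X$ be a minimal poised set for the GSH. Let $g(x)=f(x^0+Sx)$, and let $G$ be the Hessian of the quadratic that interpolates $g$ on $X$. The GSH depends only on the values on $X$ and is exact on quadratics, so
\[
\gsh=S^{-\top}GS^{-1}.
\]
For $a,b\in D_iX$, evaluating the interpolant gives
\begin{equation}\label{eq:four}
g(b+e^i)-g(b)-g(a+e^i)+g(a)=\sum_{j=1}^nG_{ij}(b_j-a_j).
\end{equation}

\begin{remark}
By \eqref{eq:four}, each off-diagonal entry $G_{ij}$ is the mixed difference of $g$ on the $ij$-square of $X$. Taking $a$ and $b$ in different levels then gives $G_{ii}$ in $O(n)$ flops. All these points are specified by the moves in Theorem \ref{thm:gsh}. Given the moves and the function values, no $T_i$ needs to be inverted. The GSH then costs $O(n^3)$ flops, compared with the $O(n^4)$ in \cite[Remark 2.8]{HJP}.
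\end{remark}

As in \cite{HJP}, let $\Delta_S=\max_i\|s^i\|$ and $\widehat S=S/\Delta_S$.

\begin{thm}[Error bounds on minimal poised sets]\label{thm:error}
Suppose that $S$ and $\Ti$ give a minimal poised set $X$ for the GSH, and let $\Delta=\max_{x\in X}\|Sx\|$.
\begin{enumerate}[(i)]
\item If $f$ is $\mathcal C^2$ near the closed ball with center $x^0$ and radius $\Delta$, and $\nabla^2f$ is $L$-Lipschitz on that ball, then
\[
\|\gsh-\nabla^2f(x^0)\|\leq5nL\|\widehat S^{-1}\|^2\Delta.
\]
\item There is an absolute constant $c>0$ with the following property. If $S=h\Id_n$ with $h>0$, then for every $L>0$ some $f\in\mathcal C^\infty(\R^n)$ with an $L$-Lipschitz Hessian satisfies
\[
\|\gsh-\nabla^2f(x^0)\|\geq c\,(n-1)Lh.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $R=G-\nabla^2g(\zero)$ and $\mu=L\Delta\Delta_S^2$. The left side of \eqref{eq:four} is an average of $(s^i)^\top\nabla^2f(\cdot)S(b-a)$ over points of the ball. Hence
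\[
\Big|\sum_jR_{ij}(b_j-a_j)\Big|\leq\mu\|b-a\|_1\qquad\text{for all }a,b\in D_iX.
\]
By Proposition \ref{prop:local}, we may take $b-a=e^j$ for any $j\neq i$, so $|R_{ij}|\leq\mu$. We may also take $b_i-a_i=1$, with $|b_j-a_j|\leq2$ for all $j$. This gives $|R_{ii}|\leq(2n-1)\mu+2(n-1)\mu$. The symmetric matrix $R$ thus has absolute row sums at most $5n\mu$, so $\|R\|\leq5n\mu$. The error is $S^{-\top}RS^{-1}$, which proves (i).

For $y\in X$, let $G^y$ be the Hessian of the quadratic that equals $1$ at $y$ and $0$ on the rest of $X$. If $y$ belongs to the $ij$-square, then $G^y_{ij}=\pm1$. For $v$ chosen uniformly from $\{\pm1\}^n$, it follows that
\[
\mathbb E\,|v^\top G^yv|\geq\big|\mathbb E\,[v_iv_j\,v^\top G^yv]\big|=2.
\]
The $\binom n2$ points added by completions all belong to squares. So some $v$ satisfies $\sum_y|v^\top G^yv|\geq n(n-1)$. Since $\|v\|^2=n$, there are signs $\varepsilon_y$ with $\|\sum_y\varepsilon_yG^y\|\geq n-1$.

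Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[\frac19,\infty)$, and let $\psi(x)=\chi(\|x\|^2)$. By the chain rule, $\|\nabla^3\psi\|\leq1/c$ in the operator norm, for some $c>0$ independent of $n$. Define
\[
f(x^0+hx)=cLh^3\sum_{y\in X}\varepsilon_y\psi(x-y).
\]
The summands have disjoint supports, because $X\subset\Z^n$. Hence $\nabla^2f$ is $L$-Lipschitz. Moreover, $\nabla^2f(x^0)=0$, while the GSH equals $cLh\sum_y\varepsilon_yG^y$. This proves (ii).
\end{proof}

For distinct square $T_i$, the bound in \cite[Theorem 4.2(i)]{HJP} contains the factor $n^{3/2}$, the norms of the scaled inverses of the $T_i$, and the square of a ratio of radii. On a minimal poised set, Item (i) replaces these by $n\|\widehat S^{-1}\|$. For $S=h\Id_n$, every set in Example \ref{ex:many} has $\Delta\leq\sqrt3\,h$. All of these sets therefore attain the lower bound in Item (ii) up to an absolute constant, as do the sets given by $U_0,\dots,U_n$.

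\section{Conclusion}\label{sec:conc}

We have classified the minimal poised sets for the GSH and the GCSH when all matrices of directions are square and invertible. With a common matrix $\T$, the construction in \cite{HJP} for the GSH cannot be extended, and the only choice for the GCSH is $-S$. With distinct matrices, each method has $\big((1+o(1))\,n/(2\eu\ln n)\big)^{\binom n2}$ minimal poised sets, all contained in the lattice $x^0+S\Z^n$. For $S=h\Id_n$, none of them gives the GSH a worst-case error of smaller order than $nLh$.

Several questions remain. The classification does not cover a matrix $S$ with more than $n$ columns. The number of available sets suggests that an algorithm working on a mesh could reuse many earlier function values, so it would be useful to decide efficiently which sets of mesh points extend to a minimal poised set. Finally, our upper bound relies on the building lemma, whose proof uses the uniqueness of each type of square. We do not know whether the number of maximum classes of a fixed VC dimension $d\geq3$ is $\big((1+o(1))\,n/(d\,\eu\ln n)\big)^{\binom nd}$.

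\end{document}
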